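\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{\sc Theorem}[section]
\newtheorem{lemm}{\sc Lemma}[section]
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{rema}{\sc Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bf A characterization of all attainable bounds smaller than the Fisher information for generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine which functions can be the limiting variance-covariance matrix of an estimator in a generalized linear model. The estimator must be asymptotically normal at every parameter value, but need be neither regular nor asymptotically linear. Zhu and Feng (2010) stated that estimating a known link nonparametrically improves on the Fisher/quasi-Fisher bound. Their limit theorems are false, and we replace them by a necessary and sufficient condition. A matrix function not exceeding the bound is attainable if and only if it is of Baire class one and the parameter space is a countable union of closed submodels whose Cram\'er-Rao bounds it obeys at every point. We then consider arbitrary matrix functions, including those that are smaller only in trace. The same condition is necessary and sufficient among estimators that are asymptotically jointly normal with the quasi-likelihood estimator. A second condition characterizes what unrestricted estimators can attain to any prescribed accuracy. In each case a two-stage procedure supplies the estimator.
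\end{abstract}

\section{Introduction}\label{sec1}

Estimators of a regression parameter are usually compared through their limiting variances, and the inverse of the Fisher information is the benchmark. It is not a lower bound at every parameter value, as Hodges' example shows (Le Cam 1953). One may therefore ask exactly which limiting variances below the benchmark can occur.

We study this question for the generalized linear model (GLM)
\begin{equation}\label{glm}
Y=g(\beta^TX)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad {\rm var}(\varepsilon|X)=v(X,\beta),
\end{equation}
with $g$ and $v$ given and $\beta$ in a set $B\subset\R^p$. The data $(x_i,y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$. The quasi-likelihood estimator of Wedderburn (1974) has limiting variance $V^{-1}$, where
$$V=V(\beta)=E\{g'(\beta^TX)^2XX^T/v(X,\beta)\}.$$
For an exponential family response, $V$ is the Fisher information. Following Zhu and Feng (2010), we say ``smaller than the Fisher information'' for ``smaller than $V^{-1}$''.

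Zhu and Feng treated the known link as a nuisance parameter and estimated it. Their main theorems assert limiting variances below $V^{-1}$, in the matrix order when $\|\beta\|=1$ and in trace in general. We show in Proposition~\ref{prop} that no estimator has the asserted limits.

The established results go in two directions. On the negative side, superefficiency is confined to a Lebesgue null set (Le Cam 1953; Bahadur 1964), and Vovk (2009, Corollary 2) proved that the set is countable when $p=1$. On the positive side, Hodges' estimator gains at one point, and Wu and Zhou (2016) extended it to attain the bounds of all coordinate subspaces at once. These are the closest results we know of. They do not decide whether a given function is a limiting variance, even for $p=1$.

We give a criterion that decides this for every function $\Sigma(\beta)\le V(\beta)^{-1}$, in every dimension, on every set $B$, and among all estimators (Theorem~\ref{theo1}). Two further criteria treat arbitrary $\Sigma$ and any smooth function of $\beta$, such as its direction (Theorems~\ref{theo2} and~\ref{theo3}). For $p=1$ the answer is short: $\Sigma$ is attainable if and only if it is a pointwise limit of continuous functions and $\{\Sigma<V^{-1}\}$ is a countable $G_\delta$ set. Thus Vovk's necessary condition is not sufficient. No everywhere asymptotically normal estimator is superefficient at all rationals, however small the gains.

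Several of our tools are borrowed. The comparison of tails by a change of measure goes back to Bahadur (1960, 1964), and Vovk (2009) used tails with a sample size matched to the distance between two parameter values. Baire class one entered the theory of consistent estimation with Le Cam and Schwartz (1960). Category arguments for estimators appear in Putter and van Zwet (1996) and Pfanzagl (2003). Selecting the first closed set compatible with the data is an idea of Cover (1973) and Dembo and Peres (1994), and the blending of local linear fits is modelled on Whitney (1934).

Section~\ref{sec2} explains where a variance reduction can come from. The procedures are defined in Section~\ref{sec3} and the theorems are stated in Section~\ref{sec4}. Section~\ref{sec5} discusses their scope. Conditions and proofs are in the Appendix.

\section{Motivation of the characterization}\label{sec2}

\subsection{A short account of the quasi-likelihood}

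The law of $X$ is fixed throughout. Let $\cP_\beta$ be a collection of laws of $(X,Y)$ satisfying (\ref{glm}). It may consist of one exponential family law, which is the Fisher case, or contain all error laws with the given two moments, which is the quasi-Fisher case. The quasi-score is
$$\dot\ell_\beta(x,y)=\{y-g(\beta^Tx)\}g'(\beta^Tx)x/v(x,\beta),$$
and the quasi-likelihood estimator $\hat\beta$ satisfies, under each law in $\cP_\beta$,
\begin{equation}\label{ql}
Z_n:=\sqrt n(\hat\beta-\beta)=V^{-1}\frac1{\sqrt n}\sum_{i=1}^n\dot\ell_\beta(x_i,y_i)+o_p(1)\Longrightarrow N(0,V^{-1}).
\end{equation}
If $\beta$ is known to lie on a smooth surface with tangent plane $L$, the bound becomes
\begin{equation}\label{CL}
C_L=J(J^TVJ)^{-1}J^T,
\end{equation}
where the columns of $J$ are a basis of $L$ (Aitchison and Silvey 1958). We put $C_{\{0\}}=0$. The matrix $V^{1/2}C_LV^{1/2}$ is the orthogonal projector onto $V^{1/2}L$. Hence $C_L$ increases with $L$, and $C_L\le V^{-1}$.

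\subsection{Motivation: the source of variance reduction}\label{example}

Take $p=2$, $g(t)=t$, standard normal errors and $X=\sqrt3(\zeta_1,2\zeta_2)^T$, where $\zeta$ is uniform on the unit sphere of $\R^3$. Then $V={\rm diag}(1,4)$. The density of $X$ is bounded below on its support, every projection $\gamma^TX$ is uniform on an interval, and
$$E(X|\gamma^TX)=V\gamma\,\gamma^TX/(\gamma^TV\gamma).$$
This model meets the conditions of Zhu and Feng. Put $\gamma=(\cos\theta,\sin\theta)^T$ and $J=(-\sin\theta,\cos\theta)^T$, with $0<\theta<\pi/2$. In their notation,
$$\tilde V=J^TVJ,\qquad Q_1=\tilde V-\frac{(3\sin\theta\cos\theta)^2}{\gamma^TV\gamma}<\tilde V.$$
At $\beta=\gamma$, each of their Theorems 4.1--4.3 gives the limiting variance $Q_1/\tilde V^2$ in the direction $J$. This is below $1/\tilde V$, the bound when $\|\beta\|=1$ is known.

The population version of their estimating function shows what goes wrong. If the true parameter is $\gamma(\theta_0)$, then
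$$E[\{Y-E(Y|\gamma^TX)\}J^TX]=Q_1(\theta)\sin(\theta_0-\theta).$$
The slope at $\theta_0$ is $-Q_1$, whereas their expansion uses $-\tilde V$. The treatment of $R_3$ in their Lemma 6.5 omits the dependence of the fitted link on $\gamma$. With the correct slope the sandwich formula gives $1/Q_1=J^TV^{-1}J$, and the gain disappears.

A real gain arises when the data can identify a smaller model containing $\beta$. Our results say that closed submodels account for every attainable bound below $V^{-1}$, provided that nonsmooth submodels are allowed.

\section{Two-stage estimation procedures}\label{sec3}

We estimate $\psi(\beta)\in\R^q$, where $\psi$ has a continuous derivative $D=D(\beta)$. The main cases are $\psi(\beta)=\beta$ and $\psi(\beta)=\beta/\|\beta\|$. Let $\Sigma$ map $B$ into the non-negative definite $q\times q$ matrices. An estimator $T_n$ {\it attains} $\Sigma$ if
$$\sqrt n\{T_n-\psi(\beta)\}\Longrightarrow N(0,\Sigma(\beta))\quad\mbox{for all $\beta\in B$ and all laws in $\cP_\beta$}.$$
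Norms are Euclidean for vectors and operator norms for matrices.

\subsection{Submodels and their tangent spaces}

Topological terms are relative to $B$. A {\it closed cover} is a finite or countable family of nonempty closed sets $F_1,F_2,\ldots$ with union $B$. A function is of {\it Baire class one} if it is a pointwise limit of continuous functions. An $F_\sigma$ set is a countable union of closed sets, and a $G_\delta$ set is the complement of one.

Let $\beta\in F\subset B$. Suppose that $b_{m0},\ldots,b_{mp}\in F$, $b_{m0}\to\beta$, $0<r_m\to0$ and
\begin{equation}\label{sec}
(b_{mi}-b_{m0})/r_m\to u_i,\qquad 1\le i\le p.
\end{equation}
We call $L={\rm span}(u_1,\ldots,u_p)$ a {\it secant space} of $F$ at $\beta$. If $b_{m0}=\beta$ for all $m$, we call it a {\it tangent space}. For a $C^1$ submanifold, both notions give the subspaces of the usual tangent plane. The Cram\'er-Rao inequality belonging to $L$ is
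\begin{equation}\label{CR}
\Sigma(\beta)\ge D(\beta)\,C_L(\beta)\,D(\beta)^T .
\end{equation}

\subsection{Estimation procedures}

Let a closed cover $\{F_j\}$ be given. The first procedure is for $\psi(\beta)=\beta$ and $\Sigma\le V^{-1}$.

\medskip\noindent{\bf Procedure 1.}\\
{\it Step 1.} Let $\hat j$ be the least $j$ with $\dist(\hat\beta,F_j)\le n^{-1/4}$, or $1$ if there is none. From a fixed dense sequence in $F_{\hat j}$ take the first point $\beta^*$ with $\|\beta^*-\hat\beta\|<\dist(\hat\beta,F_{\hat j})+1/n$.\\
{\it Step 2.} Put $T_n=\beta^*+\hat A(\hat\beta-\beta^*)$, where $\hat A$ is a consistent estimator of
\begin{equation}\label{Adef}
A(\beta)=V^{-1/2}(V^{1/2}\Sigma V^{1/2})^{1/2}V^{1/2}.
\end{equation}

For a general $\Sigma$, a submodel may have different tangent spaces at different scales, and one matrix $A(\beta)$ need not suit them all. The second procedure fits a matrix at the scale $n^{-1/2}$.

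\medskip\noindent{\bf Procedure 2.}\\
{\it Step 1.} Compute $\hat j$ and $\beta^*$ as above.\\
{\it Step 2.} Compute the quasi-likelihood estimators $\hat\beta^{(1)},\ldots,\hat\beta^{(2q)}$ on $2q$ disjoint blocks of size $n'=\lfloor n/(2q)\rfloor$. With $\hat\tau$ the first diagonal entry of $V(\hat\beta)^{-1}$, let $\xi_n\in\R^q$ have components
$$\xi_{nl}=\{n'/(2\hat\tau)\}^{1/2}(\hat\beta_1^{(2l-1)}-\hat\beta_1^{(2l)}).$$
{\it Step 3.} With $\hat A$, $\hat\Sigma$ and $\hat V$ as in the next subsection, put
\begin{equation}\label{T}
T_n=\psi(\beta^*)+\hat A(\hat\beta-\beta^*)+n^{-1/2}\hat R\xi_n,\qquad
\hat R=(\hat\Sigma-\hat A\hat V^{-1}\hat A^T)_+^{1/2}.
\end{equation}
The subscript $+$ replaces negative eigenvalues by zero.

\subsection{Plug-in estimation of the matrices}

For a function $f$ of Baire class one, Lemma~\ref{lemma1} constructs Borel functions $f_n$ on $\R^p$ with
\begin{equation}\label{approx}
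\sup_{\|z-\beta\|\le n^{-1/3}}\|f_n(z)-f(\beta)\|\to0\qquad\mbox{for every }\beta\in B.
\end{equation}
In Procedure 1 we take $\hat A=f_n(\hat\beta)$ with $f=A$.

In Procedure 2, let $\Gamma_n$ approximate $\Sigma^{1/2}$ in this way, and put $\hat\Sigma=\Gamma_n(\hat\beta)\Gamma_n(\hat\beta)^T$ and $\hat V=V(\hat\beta)$. The error of a linear fit on a set $W\subset B$ is
$$e(A,W)=\sup_{b,b'\in W}\|\psi(b')-\psi(b)-A(b'-b)\|,\qquad e(A,\emptyset)=0.$$
For integers $1\le k\le(\log_2n)/8$ let $\rho_k=2^k/\sqrt n$. For $c\in\rho_k\mathbb{Z}^p$ and $F=F_{\hat j}$ define
$$W_{kc}=\{b\in F:\max_i|b_i-c_i|\le2\rho_k\},\qquad w_{kc}(z)=\prod_{i=1}^p(1-|z_i-c_i|/\rho_k)_+.$$
These are the weights of multilinear interpolation, so that
\begin{equation}\label{weights}
\sum_cw_{kc}(z)=1,\qquad\sum_c|w_{kc}(z)-w_{kc}(z')|\le2\sqrt p\,\|z-z'\|/\rho_k .
\end{equation}
We {\it accept} the pair $(k,c)$ if some matrix $A_{kc}=\Gamma_n(c)UV(c)^{1/2}$ with $\|U\|\le1$ satisfies
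\begin{equation}\label{accept}
e(A_{kc},W_{kc})\le2^{-k}n^{-1/2}.
\end{equation}
One such matrix is fixed in advance for each $n$, $j$ and accepted pair. With sums over the accepted pairs, set
$$N_n(z)=\sum w_{kc}(z),\qquad A_n(z)=\frac{\sum w_{kc}(z)A_{kc}}{N_n(z)},\qquad\hat A=A_n(\hat\beta),$$
where $0/0=0$. Averaging over the scales makes $\hat A$ asymptotically insensitive to the fluctuation of $\hat\beta$, although $\hat A$ need not converge.

\section{Main results}\label{sec4}

Conditions C1--C4 of the Appendix are assumed throughout. The set $B$ is arbitrary unless stated otherwise.

\begin{theo}\label{theo1}
Let $\psi(\beta)=\beta$. Suppose that at each $\beta\in B$ either $\Sigma\le V^{-1}$ or $\Sigma\ge V^{-1}$. Some estimator attains $\Sigma$ if and only if
\begin{itemize}
\item[{\rm(i)}] $\Sigma$ is of Baire class one, and
\item[{\rm(ii)}] there is a closed cover $\{F_j\}$ such that (\ref{CR}) holds for every $j$, every $\beta\in F_j$ and every tangent space $L$ of $F_j$ at $\beta$.
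\end{itemize}
If these conditions hold and $\Sigma\le V^{-1}$ on $B$, Procedure 1 attains $\Sigma$, and $\sqrt n(T_n-\beta)=A(\beta)Z_n+o_p(1)$.
\end{theo}

\begin{rema}
Condition (ii) allows no exceptional set. The theorem also shows that any bound smaller than the Fisher information that is attained at all is attained by a function of $\hat\beta$ alone. Since (i) and (ii) do not involve $\cP_\beta$, a bound attained under the exponential family law is attainable under all error laws simultaneously.
\end{rema}

We next find exactly where the variance proposed by Zhu and Feng can hold.

\begin{prop}\label{prop}
In the model of Section~\ref{example} let $B=\{\gamma(\theta):0<\theta<\pi/2\}$. Let $T_n$ be root-$n$ consistent for $\beta$ at each point of $B$. The points at which $\sqrt n(T_n-\beta)$ has a limit $N(0,\Sigma)$ with $J^T\Sigma J<1/\tilde V$ form a countable $G_\delta$ set. In particular, Theorems 4.1--4.3 of Zhu and Feng (2010) are false. Conversely, for any countable $G_\delta$ set $S\subset B$, some estimator attains $Q_1\tilde V^{-2}JJ^T$ on $S$ and $V^{-1}$ off $S$.
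\end{prop}

The falsity alone also follows from Le Cam's null set theorem.

A matrix with a smaller trace than $V^{-1}$ need not be comparable with it, so we now let $\Sigma$ and $\psi$ be general. Call $T_n$ {\it jointly normal} if, at each $\beta\in B$ and under each law in $\cP_\beta$, all subsequential limit laws of $(\sqrt n\{T_n-\psi(\beta)\},Z_n)$ are normal. This class contains all asymptotically linear estimators with square integrable influence functions. It also allows the joint limit to change with the subsequence.

\begin{theo}\label{theo2}
An arbitrary $\Sigma$ is attained by a jointly normal estimator of $\psi(\beta)$ if and only if {\rm(i)} and {\rm(ii)} hold. Procedure 2 then gives such an estimator.
\end{theo}

The third criterion restricts neither $\Sigma$ nor the estimator. Let $d(P,Q)$ be the supremum of $|\int f\,dP-\int f\,dQ|$ over all $1$-Lipschitz $f$ with $|f|\le1$. Say that $\Sigma$ is {\it attainable to any accuracy} if for each $\epsilon>0$ some estimator satisfies
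\begin{equation}\label{eps}
\limsup_{n\to\infty}d\big(\mbox{law of }\sqrt n\{T_n-\psi(\beta)\},\,N(0,\Sigma(\beta))\big)\le\epsilon
\end{equation}
for all $\beta\in B$ and all laws in $\cP_\beta$.

\begin{theo}\label{theo3}
Let $B$ be locally compact, for example open or closed in $\R^p$. An arbitrary $\Sigma$ is attainable to any accuracy if and only if every nonempty compact $K\subset B$ contains a point at which the restriction $\Sigma|_K$ is continuous and (\ref{CR}) holds for all secant spaces of $K$.
\end{theo}

The last theorem makes the criteria concrete. A {\it differentiable graph} of dimension $s$ is, after a permutation of coordinates, the graph of an everywhere differentiable map $\R^s\to\R^{p-s}$. Its derivative need not be continuous. For $s=0$ it is a point.

\begin{theo}\label{theo4}
1. Let $p=1$ and $\psi(\beta)=\beta$. Then $\Sigma$ is attainable if and only if it is of Baire class one and $\{\Sigma<V^{-1}\}$ is a countable $G_\delta$ set.

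2. Let $B$ be a $C^1$ submanifold with tangent planes $L=L(\beta)$. Then $DC_LD^T$ is attainable, and every attainable $\Sigma$ satisfies $\Sigma\ge DC_LD^T$ on an open dense subset of $B$.

3. Let $B=\R^p$, $\psi(\beta)=\beta$, $0\le s<p$, and let $S$ be closed. There is an attainable $\Sigma\le V^{-1}$ with ${\rm rank}(V^{-1}-\Sigma)\ge p-s$ on $S$ if and only if countably many differentiable graphs of dimension $s$ cover $S$. One may then take $\Sigma=C_{L(\beta)}$, where $L(\beta)=\R^p$ off $S$, and on $S$ it is the tangent plane of the first graph through $\beta$.
\end{theo}

\begin{rema}
By Part 2, the bound for a parameter of norm one is $J\tilde V^{-1}J^T$, and on an open parameter space a trace below ${\rm trace}(V^{-1})$ occurs only on a nowhere dense set. Exact and approximate attainability differ. Let $B=\R$ and $V=1$, and let $\Sigma$ equal $1-2^{-i}$ at the $i$th rational and $1$ at the irrationals. By Part 1 it is not attainable, since the rationals are not a $G_\delta$ set. Keeping finitely many of the gains shows that it is attainable to any accuracy.
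\end{rema}

\section{Further discussions}\label{sec5}

1. One case is not settled here: exact attainability by estimators that are not jointly normal, outside the setting of Theorem~\ref{theo1}. Lemma~\ref{lemma3} and Theorem~\ref{theo3} give necessary conditions for it. Checking (\ref{CR}) along lines, which suffices in Theorem~\ref{theo1}, is not enough. Take $\psi(\beta)=\beta$, $V=I_2$ and $\Sigma={\rm diag}(2,1/2)$. Let $B$ consist of the sums $\sum_{k\ge0}100^{-k}a_k$ with $a_k\in\{(0,0),(1,1/4),(2,0)\}$. All chords of $B$ have absolute slope below $1/2$, so (\ref{CR}) holds for all secant lines. But $\R^2$ is a secant space at every point, and Theorem~\ref{theo3} rules $\Sigma$ out.

2. The procedures may depend on the law of $X$, as a prescribed $\Sigma$ generally does. The bounds $C_{L(\beta)}$ in Part 3 of Theorem~\ref{theo4} do not require knowledge of this law. If $\Pi_0$ is the Euclidean projector onto $L(\beta)$, then (\ref{Adef}) becomes
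$$A=C_LV=\Pi_0(\Pi_0V\Pi_0+I-\Pi_0)^{-1}\Pi_0V.$$
One can estimate $\Pi_0$ by (\ref{approx}) and insert any consistent estimator of $V$.

3. Our $\Sigma$ is the same for all error laws. If it may depend on higher moments, the known variance function carries information that the quasi-likelihood does not use (Godambe and Thompson 1989; Wefelmeyer 1996). That gain vanishes under the exponential family law.

4. The results concern limits at fixed parameter values. Superefficient estimators can behave badly near the submodels on which they gain (Leeb and P\"otscher 2008). The procedures show what is attainable, and we make no claim for their finite sample performance.

\section{Appendix}\label{sec6}

\subsection{Conditions}

\begin{itemize}
\item[\bf C1.] $V(\beta)$ is finite, positive definite and continuous on $\R^p$.
\item[\bf C2.] The estimator $\hat\beta$ satisfies (\ref{ql}) for each $\beta\in B$ and each law in $\cP_\beta$.
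\item[\bf C3.] There are laws $P_\beta\in\cP_\beta$, $\beta\in\R^p$, with densities $p_\beta$ such that $\beta\mapsto\sqrt{p_\beta}$ is continuously differentiable in $L^2$, with derivative $\dot\ell_\beta\sqrt{p_\beta}/2$.
\item[\bf C4.] $\psi$ is continuously differentiable on an open subset of $\R^p$ containing $B$.
\end{itemize}

\begin{rema}
C2 is the usual quasi-likelihood expansion (McCullagh 1983), and a one-step version of $\hat\beta$ will do. C3 asks that the quasi-score be a true score for one family in the model. Given C1 and a continuously differentiable $g$, normal errors provide this family when $v=v(X)$, and the Bernoulli and Poisson laws provide it for their variance functions. The necessity proofs use only the laws $P_\beta$.
\end{rema}

\subsection{Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We use four published facts.

{\it Fact 1} (Bickel, Klaassen, Ritov and Wellner 1993, Proposition 2.1.2). Let $b_m\to\beta$, $n_m\to\infty$ and $\sqrt{n_m}(b_m'-b_m)\to h$. Under $P_{b_m}$, the log likelihood ratio of $b_m'$ to $b_m$ for $n_m$ observations is
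$$\Lambda_m=h^T\Delta_m-h^TVh/2+o_p(1),\qquad
\Delta_m=n_m^{-1/2}\sum_{i\le n_m}\dot\ell_{b_m}(x_i,y_i)\Longrightarrow N(0,V).$$

{\it Fact 2} (Le Cam's third lemma; van der Vaart 1998, Theorem 6.6 and Example 6.7). If also $(\eta_m,\Delta_m)\Longrightarrow(\eta,\Delta)$ under $P_{b_m}$, then under $P_{b'_m}$ the limit law of $\eta_m$ is $H\mapsto E\{1_H(\eta)\exp(h^T\Delta-h^TVh/2)\}$. For a centered normal pair this is the law of $\eta+E(\eta\Delta^T)h$.

{\it Fact 3} (Kechris 1995, Theorem 24.10). A map from $B$ to a Euclidean space is of Baire class one if and only if preimages of open sets are $F_\sigma$ sets. Hence the class is preserved by composition with continuous maps and by gluing along a countable partition into $F_\sigma$ sets.

{\it Fact 4} (Aversa, Laczkovich and Preiss 1985, Theorem 7). Let $H\subset\R^s$ be closed. Suppose that $f:H\to\R$ satisfies $f(y)-f(x)=\lambda(x)^T(y-x)+o(\|y-x\|)$ as $y\to x$ in $H$, for each $x\in H$, with $\lambda$ of Baire class one. Then $f$ has an everywhere differentiable extension to $\R^s$.

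\begin{lemm}\label{lemma1}
If $f$ is of Baire class one on $B$, there are Borel functions satisfying (\ref{approx}).
\end{lemm}

{\it Proof.} This is a classical Lipschitz approximation, and we may take $f$ real. Let continuous $\phi_m$ with $|\phi_m|\le\pi/2$ converge to $\arctan f$. Then $u_k=\sup_{m\ge k}\phi_m$ is lower semicontinuous and $l_k=\inf_{m\ge k}\phi_m$ is upper semicontinuous. The $\lambda$-Lipschitz functions
$$u_{k\lambda}(z)=\inf_{b\in B}\{u_k(b)+\lambda\|z-b\|\},\qquad l_{k\lambda}(z)=\sup_{b\in B}\{l_k(b)-\lambda\|z-b\|\}$$
therefore tend to $u_k$ and $l_k$ on $B$ as $\lambda\to\infty$. The first decreases with $k$ and the second increases. So $h_\lambda=\sup_k\min(l_{k\lambda},u_{k\lambda})$ lies between $l_{k\lambda}$ and $u_{k\lambda}$ for every $k$. It is $\lambda$-Lipschitz and tends to $\arctan f$ on $B$. Take $\lambda=n^{1/4}$, and put $f_n=\tan h_\lambda$ where $|h_\lambda|<\pi/2$ and $f_n=0$ elsewhere. \hfill$\Box$

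\medskip
Define the compact convex set
$$\cA(\beta)=\{A:AV^{-1}A^T\le\Sigma\}=\{\Sigma^{1/2}UV^{1/2}:\|U\|\le1\}.$$
For the inclusion from left to right take $U=(\Sigma^{1/2})^+AV^{-1/2}$, with the Moore-Penrose inverse. If $\eta$ and $\Delta$ are centered with variances $\Sigma$ and $V$, then $A=E(\eta\Delta^T)$ lies in $\cA(\beta)$, because $\Sigma-AV^{-1}A^T$ is the variance of $\eta-AV^{-1}\Delta$.

\begin{lemm}\label{lemma2}
(a) Inequality (\ref{CR}) holds if and only if some $A\in\cA(\beta)$ agrees with $D$ on $L$.

(b) Let $\beta\in F$, and let $W_m\subset F$ be nonempty with $\sup_{b\in W_m}\|b-\beta\|\to0$. Suppose that (\ref{CR}) holds for all secant spaces of $F$ at $\beta$, or that it holds for all tangent spaces and $\beta\in W_m$ for all $m$. Then $\min_{A\in\cA(\beta)}e(A,W_m)=o(\diam W_m)$.
\end{lemm}

{\it Proof.} (a) The matrix $A=DC_LV$ agrees with $D$ on $L$ and has $AV^{-1}A^T=DC_LD^T$. Conversely, if $A\in\cA(\beta)$ agrees with $D$ on $L$, then $\Sigma\ge AV^{-1}A^T\ge AC_LA^T=DC_LD^T$.

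(b) We may assume $r_m=\diam W_m>0$. Choose $b_{m0}\in W_m$, with $b_{m0}=\beta$ in the second case. Every subsequence has a further one along which the closures of $(W_m-b_{m0})/r_m$ converge in the Hausdorff metric. The span $L$ of the limit set is spanned by $p$ of its points, so it is a secant space, and a tangent space in the second case. For the matrix $A$ of (a), $(D-A)(b'-b)=o(r_m)$ uniformly in $b,b'\in W_m$. By C4, also $e(D,W_m)=o(r_m)$. \hfill$\Box$

\begin{lemm}\label{lemma3}
Suppose that $\sqrt n\{T_n-\psi(\beta)\}$ is tight under $P_\beta$ for every $\beta\in B$. The nonempty sets among
$$F_j=\{b\in B:P_b(\sqrt n\|T_n-\psi(b)\|\le j)\ge1/2\ \mbox{for all }n\ge j\}$$
form a closed cover. If $\beta\in F_j$ and the limit law under $P_\beta$ is $N(0,\Sigma(\beta))$, then (\ref{CR}) holds for every one-dimensional tangent space of $F_j$ at $\beta$. If $T_n$ attains $\Sigma$, then $\Sigma$ is of Baire class one.
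\end{lemm}

{\it Proof.} The sets cover $B$ by tightness. By C3, the law of a sample of fixed size is continuous in $b$ in total variation. If $b_m\in F_j$ and $b_m\to b\in B$, it follows that $P_b(\sqrt n\|T_n-\psi(b)\|\le j+\delta)\ge1/2$ for all $\delta>0$ and $n\ge j$. Letting $\delta\downarrow0$ shows that $F_j$ is closed.

Let $b_m\in F_j$ and $(b_m-\beta)/r_m\to u\ne0$ with $r_m\to0$. Rescale $r_m$ so that $u^TVu=1$. Then $C_L=uu^T$ for $L={\rm span}(u)$. Fix a unit vector $a$, and put $\mu=a^TDu$ and $\sigma^2=a^T\Sigma a$. We must prove $\sigma\ge|\mu|$, and may assume $\mu>0$.

Fix $t>(j+1)/\mu$ and let $n_m=\lceil t^2/r_m^2\rceil$. Then $\sqrt{n_m}\{\psi(b_m)-\psi(\beta)\}\to tDu$. Since $b_m\in F_j$, the event
$$G_m=\{\sqrt{n_m}\,a^T(T_{n_m}-\psi(\beta))\ge t\mu-j-1\}$$
has $P_{b_m}$-probability at least $1/2$ for large $m$. By Facts 1 and 2, the log likelihood ratio $\Lambda_m$ of $b_m$ to $\beta$ tends to $N(t^2/2,t^2)$ under $P_{b_m}$. Hence $P_{b_m}(\Lambda_m\le t^2/2+t)\to\Phi(1)>3/4$, and for large $m$,
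$$P_\beta(G_m)\ge e^{-t^2/2-t}P_{b_m}(G_m,\ \Lambda_m\le t^2/2+t)\ge\tfrac14e^{-t^2/2-t}.$$
By the portmanteau theorem, $N(0,\sigma^2)$ gives at least this mass to $[t\mu-j-1,\infty)$. Thus $\sigma>0$ and
$$\frac{(t\mu-j-1)^2}{2\sigma^2}\le\frac{t^2}2+t+\log4.$$
Letting $t\to\infty$ gives $\mu\le\sigma$.

Finally, for any vector $a$, the function $\chi_n(b)=E_b\cos[\sqrt n\,a^T\{T_n-\psi(b)\}]$ is continuous. If $T_n$ attains $\Sigma$, then $-2\log\max\{\chi_n(b),1/n\}\to a^T\Sigma(b)a$. Polarization gives the last assertion. \hfill$\Box$

\begin{lemm}\label{lemma4}
A set $S\subset B$ is a countable $G_\delta$ set if and only if there is a closed cover such that, for each $j$, all points of $S\cap F_j$ are isolated in $F_j$.
\end{lemm}

{\it Proof.} Given such a cover, each $S\cap F_j$ is countable and each $F_j\setminus S$ is closed. Conversely, use the singletons of $S$ and countably many closed sets with union $B\setminus S$. \hfill$\Box$

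\medskip
We record three properties of the procedures. Fix $\beta\in B$ and a law in $\cP_\beta$, and let $j(\beta)$ be the first index with $\beta\in F_j$. The finitely many earlier sets are at positive distance from $\beta$. So, with probability tending to one,
\begin{equation}\label{select}
\hat j=j(\beta),\qquad\sqrt n\|\beta^*-\beta\|\le2\|Z_n\|+1.
\end{equation}
Next apply (\ref{ql}) to the blocks and to the whole sample. Differences of block sums are uncorrelated with the total, so
\begin{equation}\label{noise}
(Z_n,\xi_n)\Longrightarrow(Z,\xi)\sim N(0,V^{-1})\otimes N(0,I_q).
\end{equation}
Last, for any matrix $\bar A$ the estimator (\ref{T}) satisfies
\begin{align}
\sqrt n\{T_n-\psi(\beta)\}={}&\bar AZ_n+\hat R\xi_n+\sqrt n\{\psi(\beta^*)-\psi(\beta)-\bar A(\beta^*-\beta)\}\nonumber\\
&+(\hat A-\bar A)\sqrt n(\hat\beta-\beta^*).\label{decomp}
\end{align}
The same identity holds for Procedure 1 with $\hat R=0$.

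\medskip
{\it Proof of Theorem~\ref{theo1}.} Write $M=V^{1/2}\Sigma V^{1/2}$. Suppose that $M\le I$ and that (\ref{CR}) holds for the line spanned by $u$. With $z=V^{1/2}u$ this says $M\ge zz^T/\|z\|^2$. Hence $z^T(I-M)z=0$, and so
\begin{equation}\label{fix}
Mz=z,\qquad\Sigma Vu=u,\qquad A(\beta)u=u.
\end{equation}

Let $\Sigma$ be attained. Lemma~\ref{lemma3} gives (i), and a closed cover on which (\ref{CR}) holds for tangent lines. Let $L$ be any tangent space of $F_j$ at $\beta$. If $\Sigma\ge V^{-1}$ at $\beta$, then (\ref{CR}) follows from $C_L\le V^{-1}$. Otherwise $M\le I$. By (\ref{sec}), $L$ is spanned by tangent lines, so (\ref{fix}) gives $M\Pi=\Pi$ for the projector $\Pi$ onto $V^{1/2}L$. Therefore $M-\Pi=(I-\Pi)M(I-\Pi)\ge0$, which is (\ref{CR}). This proves (ii).

Sufficiency is a case of Theorem~\ref{theo2}, which is proved below without using the present theorem.

It remains to treat Procedure 1 when $\Sigma\le V^{-1}$. The function (\ref{Adef}) is of Baire class one, so $\hat A\to A(\beta)$ in probability. As $b\to\beta$ in $F_{j(\beta)}$, every limit point of $(b-\beta)/\|b-\beta\|$ spans a tangent line. By (\ref{fix}), $\{I-A(\beta)\}(b-\beta)=o(\|b-\beta\|)$. Now (\ref{select}) and (\ref{decomp}) with $\bar A=A(\beta)$ give the stated expansion, and $AV^{-1}A^T=\Sigma$. \hfill$\Box$

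\medskip
{\it Proof of Proposition~\ref{prop}.} Take the cover of Lemma~\ref{lemma3}. At a non-isolated point of $F_j$, the vector $J$ spans a tangent line, so any limit $N(0,\Sigma)$ there has $J^T\Sigma J\ge1/\tilde V$. Lemma~\ref{lemma4} gives the first assertion. The theorems of Zhu and Feng would make this countable set the whole arc.

For the converse, $S$ and $B\setminus S$ are $F_\sigma$ sets, so the proposed function satisfies (i) by Fact 3. It satisfies (ii) for the cover by the singletons of $S$ and closed subsets of $B\setminus S$. Since $Q_1\tilde V^{-2}JJ^T\le JJ^T/\tilde V\le V^{-1}$, Theorem~\ref{theo1} applies. \hfill$\Box$

\medskip
{\it Proof of Theorem~\ref{theo2}. Necessity.} Lemma~\ref{lemma3} gives (i) and a cover $\{F_j\}$. Let $L$ be a tangent space of $F_j$ at $\beta$, given by (\ref{sec}). Fix $t>0$, and put $n_m=\lceil t^2/r_m^2\rceil$ and $\eta_m=\sqrt{n_m}\{T_{n_m}-\psi(\beta)\}$. Under $P_\beta$ we have $\Delta_m=VZ_{n_m}+o_p(1)$. So along a subsequence $(\eta_m,\Delta_m)$ tends to a centered normal pair $(\eta,\Delta)$, and $A_t=E(\eta\Delta^T)\in\cA(\beta)$.

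By Fact 2, $\eta_m\Longrightarrow N(tA_tu_i,\Sigma)$ under $P_{b_{mi}}$. As $b_{mi}\in F_j$, this law gives mass at least $1/2$ to the closed ball of radius $j+1$ about $tDu_i$. It gives mass more than $1/2$ to a ball of radius $\kappa$ about $tA_tu_i$, where $\kappa$ depends only on $\Sigma(\beta)$. The two balls meet, so
$$\|(A_t-D)u_i\|\le(\kappa+j+1)/t.$$
Any limit point of $A_t$ as $t\to\infty$ lies in $\cA(\beta)$ and agrees with $D$ on $L$. Lemma~\ref{lemma2}(a) gives (ii).

{\it Sufficiency.} Fix $\beta$ and a law in $\cP_\beta$. By (\ref{select}) we may use the fixed set $F=F_{j(\beta)}$, so that $N_n(\cdot)$ and $A_n(\cdot)$ are nonrandom. Fix $t\ge2$. We make four observations.

First, $N_n(\beta)\to\infty$. Fix $k$, and let $c=c_n$ be any nodes with $w_{kc}(\beta)>0$. Then $W_{kc}$ contains $\beta$ and has diameter $O(n^{-1/2})$. Lemma~\ref{lemma2}(b) gives matrices $U_n$ with $\|U_n\|\le1$ and $e(\Sigma^{1/2}U_nV^{1/2},W_{kc})=o(n^{-1/2})$. By (\ref{approx}) and C1, the same holds for $\Gamma_n(c)U_nV(c)^{1/2}$. Thus, for large $n$, all these pairs are accepted and level $k$ contributes $1$ to $N_n(\beta)$. This is true of every fixed $k$.

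Second, $\rho_k\le n^{-3/8}$ at all levels. So, for large $n$, every node with positive weight at some $z$ with $\|z-\beta\|\le t/\sqrt n$ lies within $n^{-1/3}$ of $\beta$. By (\ref{approx}), the corresponding matrices $A_{kc}$ are uniformly within $o(1)$ of $\cA(\beta)$. In particular their norms are at most a constant $\kappa$. By convexity, $\dist(A_n(\beta),\cA(\beta))\to0$.

Third, for such $z$,
$$A_n(z)-A_n(\beta)=\frac1{N_n(\beta)}\sum\{w_{kc}(z)-w_{kc}(\beta)\}\{A_{kc}-A_n(z)\}.$$
By (\ref{weights}) and $\sum_k2^{-k}\le1$, its norm is at most $4\kappa\sqrt p\,t/N_n(\beta)$, which tends to zero.

Fourth, let $b\in F$ and $\|b-\beta\|\le t/\sqrt n$. If $2^k\ge t$ and $w_{kc}(\beta)>0$, both $b$ and $\beta$ lie in $W_{kc}$, and (\ref{accept}) applies. There are at most $\log_2t$ other levels, and on them $\sqrt n\|\psi(b)-\psi(\beta)-A_{kc}(b-\beta)\|=O(t)$. Hence, uniformly in $b$,
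$$\sqrt n\|\psi(b)-\psi(\beta)-A_n(\beta)(b-\beta)\|\le\frac{1+O(t\log_2t)}{N_n(\beta)}\to0.$$

Since $t$ is arbitrary and $\hat\beta$ and $\beta^*$ are root-$n$ consistent, (\ref{decomp}) yields
$$\sqrt n\{T_n-\psi(\beta)\}=A_n(\beta)Z_n+\hat R\xi_n+o_p(1).$$
Every subsequence has a further one along which $A_n(\beta)$ tends to some $A\in\cA(\beta)$. Along it, $\hat R\to R=(\Sigma-AV^{-1}A^T)^{1/2}$ in probability. By (\ref{noise}), the joint limit with $Z_n$ is $(AZ+R\xi,Z)$. This pair is normal, and its first component has law $N(0,\Sigma)$ whatever $A$ is. \hfill$\Box$

\medskip
{\it Proof of Theorem~\ref{theo3}. Necessity.} Let $T_n^{(k)}$ satisfy (\ref{eps}) with $\epsilon=1/k$. Let $\cL_{kn}(b)$ be the law of $\sqrt n\{T_n^{(k)}-\psi(b)\}$ under $P_b$. It is $d$-continuous in $b$. For each $k$, the closed sets
$$K_{kl}=\{b\in K:d(\cL_{kn}(b),\cL_{kl}(b))\le3/k\ \mbox{for all }n\ge l\},\qquad l\ge1,$$
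cover $K$. By Baire's theorem the union of their interiors in $K$ is dense, and some $\beta$ belongs to this union for every $k$. Choose $l_k$ and a neighborhood $O_k\subset K_{kl_k}$ of $\beta$ in $K$ on which $d(\cL_{kl_k}(b),\cL_{kl_k}(\beta))\le1/k$. For $b\in O_k$ and $n\ge l_k$, both $\cL_{kn}(b)$ and $N(0,\Sigma(b))$ are within $5/k$ of $\cL_{kl_k}(\beta)$. They are therefore within $10/k$ of $N(0,\Sigma(\beta))$. In particular $\Sigma|_K$ is continuous at $\beta$.

Let $L$ be a secant space of $K$ at $\beta$, given by (\ref{sec}), and set $u_0=0$. Fix $t>0$ and put $n_m=\lceil t^2/r_m^2\rceil$. Let $k_m\to\infty$ so slowly that $n_m\ge l_{k_m}$ and all $b_{mi}\in O_{k_m}$ for large $m$. Then, for $0\le i\le p$,
$$\eta_m=\sqrt{n_m}\{T^{(k_m)}_{n_m}-\psi(b_{m0})\}\Longrightarrow N(tDu_i,\Sigma(\beta))\quad\mbox{under }P_{b_{mi}}.$$
Along a subsequence, $(\eta_m,\Delta_m)\Longrightarrow(\eta,\Delta)$ under $P_{b_{m0}}$, and $A_t=E(\eta\Delta^T)\in\cA(\beta)$. Comparing means in Fact 2 gives
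$$E\{\eta\exp(tu_i^T\Delta-t^2u_i^TVu_i/2)\}=tDu_i.$$
As $t\to0$, the exponential is $1+tu_i^T\Delta+O(t^2)$ in $L^2$. Also $E\eta=0$ and $E\|\eta\|^2={\rm trace}(\Sigma)$. The Cauchy-Schwarz inequality gives $(A_t-D)u_i=O(t)$. Take a limit point of $A_t$ as $t\to0$ and apply Lemma~\ref{lemma2}(a).

{\it Sufficiency.} Fix $\epsilon$, and call a subset of $B$ good if one estimator satisfies (\ref{eps}) at all its points. We first show that each nonempty compact $K$ has a nonempty relatively open good subset.

Let $\beta_0\in K$ be the point in the hypothesis, and write $\Sigma_0,V_0,\cA_0$ for the values there. Fix one level $k$. By Lemma~\ref{lemma2}(b), if $F$ is a small enough open neighborhood of $\beta_0$ in $K$, every nonempty $W\subset F$ admits an $A\in\cA_0$ with
$$e(A,W)\le4^{-k}\diam W/(4\sqrt p).$$
As $\diam W_{kc}\le4\sqrt p\,\rho_k$, there are $A_{kc}\in\cA_0$ satisfying (\ref{accept}) for all $c$ and $n$. Put $A_n(z)=\sum_cw_{kc}(z)A_{kc}\in\cA_0$. Use (\ref{T}) with $\hat A=A_n(\hat\beta)$, $\hat\Sigma=\Sigma_0$ and $\hat V=V_0$, choosing $\beta^*$ from $F$ as in Step 1. Then $\hat R=R(\hat A)$, where $R(A)=(\Sigma_0-AV_0^{-1}A^T)^{1/2}$ is uniformly continuous on $\cA_0$.

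Let $\beta\in F$ and $2t+1\le2^k$, and consider the event $\|Z_n\|+\|\xi_n\|\le t$. On it, $\sqrt n\|\beta^*-\beta\|\le2t+1$, so the third term of (\ref{decomp}) with $\bar A=A_n(\beta)$ has norm at most $2^{-k}$. By (\ref{weights}), $\|\hat A-\bar A\|=O(t2^{-k})$. Thus $\sqrt n\{T_n-\psi(\beta)\}$ differs on this event from $\bar AZ_n+R(\bar A)\xi_n$ by at most a number $\omega(t,k)$. This number does not depend on $n$, $\beta$ or $F$, and tends to zero as $k\to\infty$. By (\ref{noise}), every subsequential limit law of $\bar AZ_n+R(\bar A)\xi_n$ has the form
\begin{equation}\label{near}
N\big(0,\ \Sigma_0+A\{V(\beta)^{-1}-V_0^{-1}\}A^T\big),\qquad A\in\cA_0.
\end{equation}
Choose $t$ so that $P(\|Z\|+\|\xi\|\ge t)\le\epsilon/6$ for all $\beta\in K$. Then choose $k$ with $2^k\ge2t+1$ and $\omega(t,k)\le\epsilon/3$. Finally take $F$ so small that the laws (\ref{near}) are within $\epsilon/3$ of $N(0,\Sigma(\beta))$ for $\beta\in F$. This is possible because $\Sigma|_K$ and $V$ are continuous at $\beta_0$. Then $F$ is good.

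Let $O$ be the union of all open subsets of $B$ that can be covered by countably many closed good sets. By Lindel\"of's theorem, $O$ can be so covered. Suppose that $B\setminus O$ is nonempty. Being locally compact, it has a nonempty relatively open subset $G$ with compact closure $K$. The good set $F$ found for $K$ meets $G$. So $F\cap G$ is nonempty, good and relatively open in $B\setminus O$, and it is an $F_\sigma$ set. The open set $O\cup(F\cap G)$ then contradicts the definition of $O$.

Hence $B$ has a closed cover by good sets. By (\ref{select}), the estimator belonging to the set with index $\hat j$ satisfies (\ref{eps}) on all of $B$. \hfill$\Box$

\medskip
{\it Proof of Theorem~\ref{theo4}.} 1. Scalars are always comparable, so Theorem~\ref{theo1} applies. The line $\R$ is a tangent space of $F_j$ exactly at its non-isolated points. Thus (ii) says that the points of $\{\Sigma<V^{-1}\}\cap F_j$ are isolated in $F_j$. Apply Lemma~\ref{lemma4}.

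2. The function $DC_LD^T$ is continuous and satisfies (ii) with $F_1=B$, so it is attainable by Theorem~\ref{theo2}. For any attainable $\Sigma$ take the cover of Lemma~\ref{lemma3}. By Baire's theorem the union of the interiors of the $F_j$ is dense. At an interior point, each nonzero $u\in L(\beta)$ spans a tangent line of $F_j$. So for every $a$,
$$a^T\Sigma a\ge\sup_{0\ne u\in L}\frac{(a^TDu)^2}{u^TVu}=a^TDC_LD^Ta.$$

3. Suppose that graphs $H_1,H_2,\ldots$ cover $S$. They are closed, so $\R^p\setminus S$ and the sets $(S\cap H_i)\setminus\bigcup_{l<i}H_l$ form a partition into $F_\sigma$ sets. A derivative is a pointwise limit of continuous difference quotients. By Fact 3, both $C_{L(\beta)}$ and the Euclidean projector onto $L(\beta)$ are of Baire class one. Split each member of the partition into countably many closed sets. Their tangent spaces at $\beta$ lie in $L(\beta)$, so (ii) holds. Hence $C_{L(\beta)}$ is attainable, and $V^{-1}-C_L$ has rank $p-s$ on $S$.

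Conversely, let $\Sigma$ be as stated, take the cover in (ii), and put $G=(V^{-1}-\Sigma)V$. By (\ref{fix}),
\begin{equation}\label{G}
G(\beta)(b-\beta)=o(\|b-\beta\|)\qquad\mbox{as }b\to\beta\mbox{ in }F_j.
\end{equation}
At each point of $S$, some minor of $G$ of order $p-s$ is nonzero. By Fact 3, the set on which a given minor is nonzero is an $F_\sigma$ set. So $S$ is covered by countably many compact sets $K$, each inside one $F_j$, on which one minor does not vanish. If $s=0$, (\ref{G}) makes every point of $K$ isolated, and we are done.

If $s>0$, write $b=(b',b'')$, where $b''$ corresponds to the columns of the minor. Solving the corresponding rows of (\ref{G}) gives
$$b''-\beta''=\Theta(\beta)(b'-\beta')+o(\|b-\beta\|)\qquad\mbox{as }b\to\beta\mbox{ in }K,$$
with $\Theta$ of Baire class one on $K$. Therefore the sets
$$K_m=\{\beta\in K:\|b''-\beta''\|\le m\|b'-\beta'\|\ \mbox{for all $b\in K$ with }\|b-\beta\|<1/m\}$$
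cover $K$. Divide $K_m$ into finitely many parts of diameter less than $1/m$. The closure of each part lies in $K$ and is the graph of an $m$-Lipschitz map $f$ on a compact subset of $\R^s$. On this graph $\|b-\beta\|\le(m+1)\|b'-\beta'\|$. So $f$ has the relative derivative $x\mapsto\Theta(x,f(x))$, which is of Baire class one. Fact 4, applied to each component, extends $f$ to a differentiable map on $\R^s$. The graphs of these extensions cover $S$. \hfill$\Box$

\end{document}
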